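# Pairs and Triples of Categories: Sharp Moment Bounds for Multi-hinge Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The known moment bound for multi-hinge classifiers uses one margin exponent and one entropy exponent for all categories. For a fixed number of categories, we give each pair its own margin exponent, and each category a uniformly bounded class with its own bracketing exponent in $(0,1)$. Two rates appear. One is determined by pairs of categories. The other, which can be polynomially slower, is determined by triples.

The multi-hinge minimizer satisfies an oracle inequality with the triple rate. For every choice of exponents we construct a convex model in which no estimator has a remainder of smaller order, whatever its leading constant. When the model contains the Bayes rule, the optimal rate is the pair rate instead, and an improper estimator attains it without knowing the margins. Even then, in our model, no multi-hinge minimizer with a label-independent penalty beats the triple rate in worst-case excess multi-hinge risk by more than a logarithmic factor.

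**Keywords:** multi-hinge classification, all-at-once, lower bound, oracle inequality, margin, entropy with bracketing

## 1. Introduction

We study the prediction of a label $Y\in\{1,\dots,m\}$ from a feature $X\in\mathbb R^d$, where $m\ge3$ is fixed and all errors cost the same. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)\sim P$. Write $Q$ for the law of $X$ and $p_j(x)=P(Y=j\mid X=x)$. Let $G_k$ be the set where $p_k$ is largest, with ties going to the smallest index. On $G_k$ we call the differences $p_k-p_j$, $j\ne k$, the *gaps*.

The all-at-once method of Lee, Lin, and Wahba (2004) uses functions $f_1,\dots,f_m$ with sum zero and the loss $\sum_{j\ne Y}(f_j(X)+\frac1{m-1})_+$. It is convenient to replace $f_j$ by $((m-1)f_j+1)/m$ and to drop a factor $m/(m-1)$ from the loss. Thus, throughout,

$$\sum_{j=1}^m f_j=1,\qquad l_f(x,y):=\sum_{j\ne y}(f_j(x))_+ .$$

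Let $R(f)$ and $R_n(f)$ be the theoretical and empirical means of $l_f$. The Bayes rule $f^*$ equals the unit vector $e_k$ on $G_k$, and the excess multi-hinge risk is $\mathcal E(f):=R(f)-R(f^*)$. We use two elementary facts.

**Lemma 1.** *(a) We have $\mathcal E(f)=\int\Delta_f\,dQ$, where on $G_k$*

$$\Delta_f=\sum_j(p_k-p_j)(f_j)_++(1-p_k)\sum_j(f_j)_- .\tag{1}$$

*(b) Put $\bar f_{>i}:=(1-\sum_{j\le i}(f_j)_+)_+$ for $0\le i\le m$, and $\bar f_i:=\bar f_{>i-1}-\bar f_{>i}$. Then $\bar f$ is a probability vector, $\bar f_i\le(f_i)_+$, and $l_{\bar f}\le l_f$.*

For a classifier $g$, the risk $R(e_g)$ is its prediction error. Conversely, the largest coordinate of $f$ is at least $1/m$, so by (1) the classifier $\arg\max_jf_j$ has excess prediction error at most $m\,\mathcal E(f)$.

Given classes $\mathcal F_1,\dots,\mathcal F_m$, the model, the multi-hinge minimizer and the approximation error are

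$$\mathcal F:=\Big\{f:\sum_jf_j=1,\ f_j\in\mathcal F_j\Big\},\qquad \hat f_n:=\arg\min_{f\in\mathcal F}R_n(f),\qquad a=a(P):=\min_{f\in\mathcal F}\mathcal E(f).$$

As is customary, we assume that minima are attained and suprema are measurable.

**Definition of entropy with bracketing.** *An $\varepsilon$-bracket is a set $\{h:h^L\le h\le h^U\}$ with $\|h^U-h^L\|_{L_2(Q)}\le\varepsilon$. The logarithm of the least number of $\varepsilon$-brackets covering $\mathcal H$ is denoted by $H_B(\varepsilon,\mathcal H,L_2(Q))$.*

Tarigan and van de Geer (2008) take all $\mathcal F_j$ equal to one bounded class with entropy of order $\varepsilon^{-2\rho}$, and assume one margin exponent $\kappa$. They bound $\mathbb E\,\mathcal E(\hat f_n)$ by $(1+\delta)a$ plus a remainder of order $n^{-\kappa/(2\kappa-1+\rho)}$. This is the minimax rate of the binary problem (Mammen and Tsybakov, 1999; Tsybakov, 2004). See Shen and Wang (2007) for rates with other multicategory losses.

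With several categories, the boundary with the worst margin need not be the most complex one. One would hope to pay only for the hardest pair of categories, and never for the margin of one boundary combined with the complexity of another. We determine how far this is possible.

The obstruction involves three categories. Suppose that $i$ and $j$ are easy to tell apart wherever one of them is best, but that both are nearly tied with $k$ on part of $G_k$. An estimator can then overfit by dividing that part between $i$ and $j$. Its gain is governed by the complexity of the boundary between $i$ and $j$, and its cost by their margins against $k$. We show that this effect can be avoided when $a=0$, but not by any estimator uniformly in $a$, even with a large constant in front of $a$.

The closest earlier results behave differently. For finite binary classes, Lecué (2007a) finds the optimal remainder as a function of $a$. There, an oracle inequality with leading constant above one has the same rate as the case $a=0$. For squared loss, Rakhlin, Sridharan, and Tsybakov (2017) separate well-specified rates from oracle rates, but for $\rho>1$ and leading constant one. Lecué (2007b) proves suboptimality of penalized selection from a finite dictionary, whereas our bound for penalized estimators allows minimization over any class.

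Section 2 states the conditions and results. Sections 3 to 5 contain the proofs, each followed by its supporting lemmas. The routine lemmas are proved in the Appendix.

## 2. Sharp Moment Bounds for Multi-hinge Classifiers

We work under the following two conditions.

**Condition M** (Pairwise margin condition)**.** *There are $C_0\ge1$ and $\kappa_{jk}=\kappa_{kj}\in[1,\infty)$ such that for all $j\ne k$ and $z>0$,*

$$Q(G_k\cap\{p_k-p_j\le z\})\le(C_0z)^{1/(\kappa_{jk}-1)} .$$

*For $\kappa_{jk}=1$ the right side is read as $\mathbb 1\{z\ge1/C_0\}$.*

**Condition B** (Complexity constraint for each category)**.** *There are $A,M\ge1$ and $0<\rho_1\le\dots\le\rho_m<1$ such that the members of $\mathcal F_j$ are bounded in absolute value by $M$, and*

$$H_B(\varepsilon,\mathcal F_j,L_2(Q))\le A\varepsilon^{-2\rho_j}\quad\text{for all }\varepsilon>0 .$$

The ordering of the $\rho_j$ only fixes the numbering of the categories. Put $\kappa_{kk}:=\infty$, $\bar\rho:=\rho_{m-1}$ and

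$$\alpha:=\min_{i<j}\frac{1-\rho_i}{\kappa_{ij}},\qquad \beta:=\min_{i<j}\ \min_{1\le k\le m}\frac{1-\rho_i}{\kappa_{ik}\wedge\kappa_{jk}},\qquad \beta_0:=\frac{1-\bar\rho}{\max_{j\ne k}\kappa_{jk}} .$$

Then $\beta_0\le\beta\le\alpha\le1-\bar\rho$. Write

$$r_n(\gamma):=n^{-1/(2-\gamma)} .$$

We call $r_n(\alpha)$ the *pair rate* and $r_n(\beta)$ the *triple rate*. The rate of Tarigan and van de Geer is $r_n((1-\rho)/\kappa)$.

Below, $C$, $c_0$, $n_0$ and the constants implied by $\asymp$ are positive and depend only on $m$ and the parameters in the two conditions. Their values may change between occurrences.

**Theorem 2.** *Under Conditions M and B,*

$$\mathbb E\,\mathcal E(\hat f_n)\le a+C\Big(r_n(\beta)+\sqrt{a^\beta/n}\Big).\tag{2}$$

*Hence $\mathbb E\,\mathcal E(\hat f_n)\le(1+\delta)a+C\delta^{-\beta/(2-\beta)}r_n(\beta)$ for $0<\delta\le1$.*

The next result shows that this oracle inequality cannot be improved, even by estimators taking values outside $\mathcal F$.

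**Theorem 3.** *Let $m\ge3$, $(\kappa_{jk})$ and $(\rho_j)$ be given. There are convex classes $\mathcal F_j$ on $[0,1)$, not depending on $n$, and constants $C_0,A,M$ with the following properties. Let $\mathcal P$ be the set of distributions for which Conditions M and B hold, and let $T_n$ be any estimator.*

*(i) For $n\ge n_0$ and $0\le\bar a\le1$,*

$$\sup_{P\in\mathcal P:\ a(P)\le\bar a}\big\{\mathbb E\,\mathcal E(T_n)-a(P)\big\}\ge c_0\Big(r_n(\alpha)+\sqrt{\bar a^\beta/n}\Big).$$

*(ii) For every $\delta>0$, however large, and all $n\ge n_0(\delta)$,*

$$\sup_{P\in\mathcal P}\big\{\mathbb E\,\mathcal E(T_n)-(1+\delta)a(P)\big\}\ge c_0\,\delta^{-\beta/(2-\beta)}\,r_n(\beta).$$

For $a=0$, part (i) leaves room for the pair rate. When $\beta<\alpha$, multi-hinge minimization does not reach it. Call $T_n$ a *penalized multi-hinge minimizer* if it minimizes $R_n(f)+\mathrm{pen}(f)$ over all measurable $f$ with $\sum_jf_j=1$. The penalty takes values in $(-\infty,\infty]$ and is finite somewhere. It may depend on $n$, on the features and on all the exponents, but not on the labels.

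Infinite penalties restrict the minimization to an arbitrary class, which need not be related to $\mathcal F$. The definition also includes the support vector machine of Lee, Lin, and Wahba with any kernel and regularization parameter chosen without the labels.

**Theorem 4.** *In the model of Theorem 3, for $n\ge n_0$, every penalized multi-hinge minimizer satisfies*

$$\sup_{P\in\mathcal P:\ a(P)=0}\mathbb E\,\mathcal E(T_n)\ge c_0\,r_n(\beta)\,(\log n)^{-3/2}.$$

*For $T_n=\hat f_n$ the bound holds without the logarithm, and it also holds for the excess prediction error of the induced classifier.*

The pair rate is nevertheless attainable.

**Theorem 5.** *There is an estimator $\tilde f_n$, depending on the classes $\mathcal F_j$ and on $A$, $M$, $(\rho_j)$, but not on $Q$, $a$ or the margin parameters, with the following property. Under Conditions M and B it satisfies both (2) and*

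$$\mathbb E\,\mathcal E(\tilde f_n)\le a+C\Big(r_n(\alpha)+\sqrt{a^{\beta_0}/n}\Big).\tag{3}$$

*In particular, $\mathbb E\,\mathcal E(\tilde f_n)\le Cr_n(\alpha)$ when $a=0$. The estimator need not belong to $\mathcal F$.*

**Example.** Let $m=3$, $(\rho_1,\rho_2,\rho_3)=(\frac14,\frac12,\frac12)$, $\kappa_{12}=\kappa_{13}=\frac32$ and $\kappa_{23}=1$. The pair rate is $n^{-2/3}$ and the triple rate is $n^{-3/5}$. Here $\beta_0=\beta$, so the minimax value in Theorem 3(i) has exact order

$$n^{-2/3}+\bar a^{1/6}n^{-1/2}.$$

An approximation error of only $n^{-2/3}$ therefore slows the best possible rate to $n^{-11/18}$.

If we change $\kappa_{13}$ to $1$, then $\beta=\alpha=\frac12$. Theorem 2 now gives $n^{-2/3}$ for $\hat f_n$, while the bound with common exponents still gives $n^{-3/5}$.

**Remark.** Condition AA of Tarigan and van de Geer (2008) implies Condition M with a common exponent. It also restricts the mass of the set where $1-\max_jp_j$ is small. Our upper bounds do not need this restriction, and it would not improve them: all distributions in our lower bounds have $\max_jp_j\le3/4$. For common exponents, the power of $\delta$ in Theorem 3(ii) is the one that arises in their proof.

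**Remark.** We treat entropy with bracketing only. We make no claim that $\tilde f_n$ is computationally efficient. The first assertion of Theorem 4 concerns multi-hinge risk and does not cover cross-validated penalties. We do not know whether its logarithm can be removed.

## 3. Proof of Theorem 2

Let $P_n$ be the empirical distribution and $\nu_n:=\sqrt n(P_n-P)$. We write $\|\cdot\|$ for the $L_2(Q)$-norm and, for vectors, the sum of the norms of the components. Let $f^o$ minimize $R$ over $\mathcal F$. Put $\varepsilon_n:=n^{-1/(2+2\bar\rho)}$, so that

$$\varepsilon_n^{-2\bar\rho}=n\varepsilon_n^2,\qquad \varepsilon_n^{1-\bar\rho}/\sqrt n=\varepsilon_n^2\le r_n(\alpha)\le r_n(\beta).$$

Set $r:=a\vee r_n(\beta)$ and $\psi:=\sqrt{r^\beta/n}$, and note that $\psi\le r$. Define

$$Z:=\sup_{f\in\mathcal F}\frac{|\nu_n(l_f-l_{f^o})|}{\sqrt{n\,(\mathcal E(f)\vee r)}} .$$

Split $\mathcal F$ according to the dyadic size of $\mathcal E(f)\vee r$. Since $\beta<1$, Lemma 6 below gives

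$$(\mathbb EZ^2)^{1/2}\le C\sum_{s\ge0}\frac{(2^sr)^{\beta/2}}{\sqrt{n2^sr}}\le\frac{C\psi}{\sqrt r}.$$

From $R_n(\hat f_n)\le R_n(f^o)$ we get

$$\mathcal E(\hat f_n)\le a+Z\sqrt{\mathcal E(\hat f_n)\vee r}.$$

As $a\le r$, this implies $\sqrt{\mathcal E(\hat f_n)\vee r}\le\sqrt r+Z$. Hence

$$\mathbb E\,\mathcal E(\hat f_n)-a\le\sqrt r\,\mathbb EZ+\mathbb EZ^2\le C\psi .$$

This proves (2). The second assertion follows from Young's inequality. ■

The triples enter through the following modulus of continuity. At each scale, the sum constraint eliminates the most complex of the components that still vary at that scale.

**Lemma 6.** *Let $\mathcal F(r):=\{f\in\mathcal F:\mathcal E(f)\le r\}$ and $W(r):=\sup_{f,f'\in\mathcal F(r)}|\nu_n(l_f-l_{f'})|$. Under Conditions M and B, for $r\ge a\vee\varepsilon_n^2$,*

$$(\mathbb EW(r)^2)^{1/2}\le Cr^{\beta/2}.$$

**Proof.** By Lemma 8(c) it suffices to bound $\mathbb EW(r)$.

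Brackets for $f_1,\dots,f_{m-1}$ give a bracket for $f_m$, and the loss is nondecreasing and Lipschitz in each component. So for any fixed set $B$, the functions $(l_f-l_{f'})\mathbb 1_B$ with $f,f'\in\mathcal F$ have bracketing entropy at most $C\varepsilon^{-2\bar\rho}$. By Lemma 8(b), for $\delta\ge\varepsilon_n$,

$$\mathbb E\sup\Big\{|\nu_n((l_f-l_{f'})\mathbb 1_B)|:\ \|(l_f-l_{f'})\mathbb 1_B\|_{L_2(P)}\le\delta\Big\}\le C\delta^{1-\bar\rho}.\tag{4}$$

The loss is bounded, so this settles the case $r\ge1$. Let $r<1$. We split the feature space into $D:=\{\max_jp_j\ge3/4\}$ and the sets $G_k\setminus D$.

On $D\cap G_k$ all gaps are at least $1/2$. The difference $|l_f-l_{f^*}|$ equals $\sum_{j\ne k}(f_j)_+$ if $Y=k$, and is at most $2\sum_{j\ne k}|f_j|$ otherwise. By (1), its conditional mean given $X$ is at most $6\Delta_f$. Therefore $\|(l_f-l_{f'})\mathbb 1_D\|_{L_2(P)}\le C\sqrt r$ on $\mathcal F(r)$. By (4), the set $D$ contributes at most $Cr^{(1-\bar\rho)/2}\le Cr^{\beta/2}$.

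Now let $B=G_k\setminus D$ and $\delta_j:=r^{1/(2\kappa_{jk})}$, so that $\delta_k=1$. For $f\in\mathcal F(r)$, (1) gives $\int_B(f_j)_-\,dQ\le4r$. Together with Lemma 7 and boundedness, this yields

$$\|(f_j-f_j')\mathbb 1_B\|\le C\delta_j\quad\text{for all }j\text{ and all }f,f'\in\mathcal F(r).$$

For $0<\varepsilon\le1$ let $J:=\{j:\delta_j>\varepsilon\}$. Partition $\mathcal F(r)$ according to the $\varepsilon$-brackets of the components $f_i$ with $i\in J$, omitting the largest index in $J$. Within a part, all components but possibly the omitted one vary by at most $C\varepsilon$ in norm on $B$. By the sum constraint, so does the omitted one. The logarithm of the number of parts is at most

$$H(\varepsilon):=A\sum_{i<j}\varepsilon^{-2\rho_i}\,\mathbb 1\{\varepsilon<\delta_i\wedge\delta_j\}.$$

Chain through representatives of these parts at the scales $2^{-s}$, $s=0,\dots,S$, where $\sqrt r\le2^{-S}<2\sqrt r$. Use one common representative at all scales with $H=0$, which include $s=0$. There are at most $\exp(2H(2^{-s}))$ links at level $s$, each of $L_2(P)$-norm at most $C2^{-s}$.

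For $\varepsilon\ge\varepsilon_n$ we have $H(\varepsilon)\le Cn\varepsilon^2$, so the first term in Lemma 8(a) dominates up to a constant. The links thus contribute at most

$$C\sum_{s=1}^S2^{-s}\sqrt{H(2^{-s})}\le C\sum_{i<j}(\delta_i\wedge\delta_j)^{1-\rho_i}\le Cr^{\beta/2}.$$

The remainder after level $S$ is bounded by (4) with $\delta=C\sqrt r$. ■

**Lemma 7.** *Under Condition M, if all components of $f$ are bounded by $M$, then for $j\ne k$,*

$$\int_{G_k}(f_j)_+\,dQ\le C\,\mathcal E(f)^{1/\kappa_{jk}}.$$

The last lemma collects three standard inequalities. They are, in order, van der Vaart (1998, Lemma 19.33), a special case of van der Vaart and Wellner (1996, Lemma 3.4.2), and a special case of Ledoux and Talagrand (1991, Theorem 6.20).

**Lemma 8.** *Let all $h\in\mathcal H$ satisfy $|h|\le K$ and $\|h\|_{L_2(P)}\le\delta$, where $K\ge1$. Put $W:=\sup_{h\in\mathcal H}|\nu_n(h)|$.*

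*(a) If $H:=\log(1+|\mathcal H|)<\infty$, then $\mathbb EW\le C(\delta\sqrt H+KH/\sqrt n)$.*

*(b) If $H_B(\varepsilon,\mathcal H,L_2(P))\le K\varepsilon^{-2\rho}$ for all $\varepsilon>0$, where $0<\rho<1$, and if $\delta\ge n^{-1/(2+2\rho)}$, then $\mathbb EW\le C\delta^{1-\rho}$.*

*(c) $(\mathbb EW^2)^{1/2}\le C(\mathbb EW+K/\sqrt n)$.*

*The constant is universal in (a) and (c), and depends on $K$ and $\rho$ in (b).*

## 4. Proof of Theorems 3 and 4

**The model.** Divide $[0,1)$ into intervals $I_{ijb}$ of length $2^{-b}/\binom m2$, for $1\le i<j\le m$ and $b\ge1$. We call them *blocks*. Divide $I_{ijb}$ into $\lceil2^{b\rho_i}\rceil$ equal intervals, called *cells*.

Let $\mathcal F_k$ consist of the $[0,1]$-valued functions that are constant on each cell of $I_{ijb}$ when $k\in\{i,j\}$, and constant on all of $I_{ijb}$ otherwise. These classes are convex.

Suppose $Q$ gives each cell a mass equal to its length, and fix an integer $b_0\ge1$. Use the bracket $[0,1]$ on the blocks with $b\ge b_0$, and a grid of mesh $2^{b-b_0}$ for the values on the other blocks. The resulting brackets have squared size at most $3\cdot2^{-b_0}$. For $\mathcal F_k$, the logarithm of their number is at most

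$$C\sum_{b<b_0}2^{b\rho_k}(b_0-b)\le C2^{b_0\rho_k}.$$

For $\varepsilon\ge1$ one bracket suffices. So Condition B holds with $M=1$ and some $A$.

Every distribution below has such a marginal, and has $p=(\frac34,\frac14,0,\dots,0)$ outside a single block $I=I_{ijb}$. Let $w$ be the length of $I$ and $N\asymp w^{-\rho_i}$ its number of cells. Given a third index $k$, possibly equal to $i$ or $j$, put

$$\Lambda:=\{i,j,k\},\qquad\kappa:=\kappa_{ik}\wedge\kappa_{jk},\qquad\tau:=w^{\kappa-1}/8 .$$

Condition M holds with $C_0=8$ whenever the following is true.

$(*)$ All gaps are at least $1/8$, except that on $I$ the gaps between $k$ and another member of $\Lambda$, in either order, need only be at least $\tau$.

Indeed, only the exceptional pairs $\{k,l\}$ and the range $\tau\le z<1/8$ require checking. In that range $\kappa>1$, and the set in question has mass at most $w=(8\tau)^{1/(\kappa-1)}\le(8z)^{1/(\kappa_{lk}-1)}$.

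Let $\pi$ be the uniform probability vector on $\Lambda$. For $\sigma\in\{i,j\}^N$ and $0<\lambda\le1/4$, let $\bar P_\sigma$ have Lebesgue marginal and

$$p=(1-\lambda)\pi+\lambda e_{\sigma_c}\quad\text{on cell }c\text{ of }I.\tag{5}$$

Its Bayes rule $f^\sigma$ belongs to $\mathcal F$.

**Proof of Theorem 3.** By Lemma 1(b) we may assume that $T_n$ takes values in the probability vectors.

*The pair term.* Choose $i<j$ attaining $\alpha$, and take $k=j$ and $\lambda=\tau$. Each $\bar P_\sigma$ satisfies $(*)$ and has approximation error zero. Take the largest block length $w$ with $n\tau^2w/N\le1/8$. Then $w\asymp n^{-1/(2\kappa-1+\rho_i)}$, and Lemma 9 below gives the lower bound $\tau w/4\asymp r_n(\alpha)$.

*The triple term.* Let $\bar a>0$ and choose $(i,j,k)$ attaining $\beta$. Take the largest block length $w$ with $w^\kappa\le\bar a$, and put $\lambda:=\sqrt{N/(8nw)}$. Then $w^\kappa\asymp\bar a$ and

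$$\lambda w\asymp\sqrt{w^{1-\rho_i}/n}\asymp\sqrt{\bar a^\beta/n}.$$

If $\lambda>1/4$, then $w^{1+\rho_i}\le C/n$, so $\lambda w\le Cn^{-1/(1+\rho_i)}\le Cr_n(\alpha)$. The pair term then suffices. Assume therefore that $\lambda\le1/4$.

The distribution $\bar P_\sigma$ may violate Condition M. We imitate it by distributions that satisfy the condition. In cell $c$ use the following kinds of points, with $\phi\le1$ chosen so that the proportions add up to one.

| Conditional probabilities | Proportion |
|---|---|
| $(1-\tau)\pi+\tau e_k$ | $\phi$ |
| $(\pi+e_l)/2$, for each $l\in\Lambda\setminus\{k\}$ | $2\tau\phi$ each |
| $(\pi+e_{\sigma_c})/2$ | $2\lambda$ |

Since $\sum_{l\in\Lambda}(e_l-\pi)=0$, their average is exactly (5).

Cut each cell of $I$ into $L$ equal intervals. In each interval, lay out the kinds in these proportions and apply an independent uniform cyclic shift. Let $\omega$ denote the shifts, and let $P_{\sigma,\omega}$ be the resulting distribution with Lebesgue marginal. For every $\omega$ it satisfies $(*)$, and

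$$a(P_{\sigma,\omega})\le\mathcal E(f^\sigma)\le3\tau w\le\bar a .$$

Here we used that $f^\sigma$ loses at most $\tau$ at points of the first kind, at most $1/2$ at points of the second kind, and nothing at the others.

Add a test observation to the sample. Suppose no two of the $n+1$ features share one of the small intervals. Then, given the features and after averaging over $\omega$, the labels are independent with the conditional probabilities of $\bar P_\sigma$. Hence the mixture of the laws $P_{\sigma,\omega}^{n+1}$ is within total variation distance $(n+1)^2/L$ of $\bar P_\sigma^{n+1}$.

The value of $l_{T_n}-l_{f^\sigma}$ at the test observation lies in $[-1,1]$. By Lemma 9, the average over $\sigma$ and $\omega$ of $\mathbb E[R(T_n)-R(f^\sigma)]$ under $P_{\sigma,\omega}$ is therefore at least

$$\lambda w/4-2(n+1)^2/L .$$

As $\mathcal E(T_n)-a(P)\ge R(T_n)-R(f^\sigma)$, letting $L\to\infty$ gives the triple term. The larger of the two terms is at least half their sum, which proves (i).

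For (ii), apply (i) with $\bar a=(c_0/(2\delta))^{2/(2-\beta)}r_n(\beta)$, which is at most one for large $n$. Then $c_0\sqrt{\bar a^\beta/n}=2\delta\bar a$, so the supremum in (ii) is at least $\delta\bar a$. ■

**Proof of Theorem 4.** If $\alpha=\beta$, all assertions follow from Theorem 3(i). Otherwise, a triple $(i,j,k)$ attaining $\beta$ has distinct members and $\kappa>\kappa_{ij}\ge1$.

Let $Q$ place the mass of each cell at its midpoint, and write $f(c)$ for the value of $f$ there. Put $\mu:=nw/N$, and take the largest block length $w$ with $\tau\sqrt\mu\le1/18$. Then

$$\tau\asymp\mu^{-1/2},\qquad\tau w\asymp r_n(\beta),$$

and both $\mu$ and $N$ grow as positive powers of $n$.

We build a closed cycle of samples with common features and add up the optimality inequalities along it, so that the penalty cancels. This is the cyclic monotonicity of subgradients (Rockafellar, 1970, Section 24).

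*The distributions.* Let $g_0=0$ and $g_s=2^{s-1}\tau$ for $1\le s\le L$, where $1/8<g_L\le1/4$. Thus $L\le C\log n$. For $\sigma\in\{i,j\}^N$, let $\sigma_c'$ be the member of $\{i,j\}$ other than $\sigma_c$. Under $P_\sigma^s$, the vector $p$ on cell $c$ is supported on $\Lambda$ and determined by

$$(p_k-p_{\sigma_c},\ p_{\sigma_c}-p_{\sigma_c'})=\begin{cases}(\tau,\ g_s),&0\le s\le L,\\(-\tau,\ g_L),&s=L+1.\end{cases}$$

The best category on cell $c$ is $k$ for $s\le L$, and $\sigma_c$ for $s=L+1$. Its probability lies in $[\frac13,\frac12]$. All these distributions satisfy $(*)$ and have approximation error zero. The first one, $P^0$, does not depend on $\sigma$.

*The samples.* Draw sample $0$ from $P^0$. Let $\sigma_c$ be the more frequent of the labels $i,j$ in cell $c$, with ties broken by fair coins. By symmetry, $\sigma$ is independent of the features and of the labels outside $I$.

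For $1\le s\le L+1$, obtain sample $s$ by redrawing the labels in $I$ according to $P_\sigma^s$. Given $\sigma$, this is an i.i.d. sample from $P_\sigma^s$. Let sample $L+2$ be sample $0$ again. Write $T^s$ for the estimator computed from sample $s$, and $\mathcal E_s$ for its excess risk under $P_\sigma^s$. Each $\mathbb E\,\mathcal E_s$ is at most the supremum in the theorem.

Let $n_c^s\in\mathbb R^m$ be the vector of label counts of sample $s$ in cell $c$, and put $d_c^s:=(n_c^{s+1}-n_c^s)/\mu$. On sample $s+1$, the penalized risk of $T^{s+1}$ is at most that of $T^s$. Sum these inequalities over the cycle and use $l_f(x,y)=\sum_l(f_l(x))_+-(f_y(x))_+$. The result is

$$\sum_{s=0}^{L+1}\sum_c\langle T^s(c)_+,\,d_c^s\rangle\le0.\tag{6}$$

*Comparison with the Bayes rules.* The counts are binomial, unconditionally for $s=0$ and given $\sigma$ for $1\le s\le L+1$. By Bernstein's inequality, with probability at least $1-1/n$, all coordinates of all $n_c^s/\mu$ are within $C\tau\sqrt{\log n}$ of the corresponding conditional probabilities. Work on this event.

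Fix $s$ and $c$. Let $p$ be the vector of conditional probabilities, $y$ the best category, and $d=d_c^s$. Every gap $p_y-p_l$ is at least $\tau$. In the next step of the cycle, this difference changes by at most three times its value. Indeed:

- For $s<L$, the changes for $l\in\Lambda\setminus\{y\}$ are $0$ and $g_{s+1}-g_s\le g_s+\tau$.
- For $s=L$, both have size $2\tau$.
- For $s=L+1$, they have sizes $2\tau$ and $g_L$.
- For $l\notin\Lambda$, the gap is at least $1/3$.

Consequently $|d_l-d_y|\le C\sqrt{\log n}\,(p_y-p_l)$ for all $l$, and $|d_y|\le C(1-p_y)$. Whenever $\sum_lf_l=1$, we have

$$\langle f_+-e_y,d\rangle=\sum_l(f_l)_+(d_l-d_y)+d_y\sum_l(f_l)_- .$$

By (1), this is at most $C\sqrt{\log n}\,\Delta_f$ in absolute value.

We may thus replace each $T^s(c)_+$ in (6) by $e_y$ at this cost. The terms with $s\le L$ then telescope. With $U_s:=\sum_c(n^s_{c,\sigma_c}-n^s_{c,k})$, multiplication by $w/N=\mu/n$ gives

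$$\frac{U_0-U_{L+1}}n\le C\sqrt{\log n}\sum_{s=0}^{L+1}\mathcal E_s .\tag{7}$$

Off the event, the left side is at most $2$.

*The gain from overfitting.* Clearly $\mathbb EU_{L+1}=nw\tau$. The variable $n^0_{c,i}-n^0_{c,j}$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. For large $n$ its variance $v$ satisfies $v\ge\mu/2\ge1$, and its fourth moment is at most $4v^2$. By Hölder's inequality its mean absolute value is at least $\sqrt v/2\ge\sqrt\mu/3$. Hence

$$\mathbb EU_0=\tfrac12\sum_c\mathbb E|n^0_{c,i}-n^0_{c,j}|-nw\tau\ge N\sqrt\mu/6-nw\tau\ge2nw\tau .$$

Taking expectations in (7) yields

$$w\tau\le C(\log n)^{3/2}\max_s\mathbb E\,\mathcal E_s+2/n .$$

Since $nr_n(\beta)\to\infty$, the first assertion follows.

*The unpenalized minimizer.* Consider $\hat f_n$ under $P^0$. The model is a product over blocks, and its loss is $1-f_Y(X)$. On $I$ the component $f_k$ is constant, and

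$$\sum_{t:X_t\in I}f_{Y_t}(X_t)\le\sum_c(n^0_{c,i}\vee n^0_{c,j})-f_kU_0,$$

with equality for $f=f^\sigma$. So if $U_0>0$, every minimizer has $f_k=0$ on $I$. Its excess risk and its excess prediction error are then both at least $w\tau$.

Replacing one observation changes $U_0$ by at most $2$, and only if the old or the new feature lies in $I$. The Efron–Stein inequality gives $\mathrm{var}(U_0)\le4nw$. Thus $\mathbb P(U_0\le0)\le1/(nw\tau^2)\le C/N\to0$. ■

We used the following instance of Assouad's argument.

**Lemma 9.** *If $0<\lambda\le1/4$ and $n\lambda^2w/N\le1/8$, then for every estimator the average over $\sigma$ of its expected excess risk under $\bar P_\sigma$ is at least $\lambda w/4$.*

## 5. Proof of Theorem 5

The estimator treats the categories in order of increasing complexity. Stage $i$ decides between category $i$ and the later categories. This decision matters only where no earlier category is best. That region is unknown, but it is described by $f_1,\dots,f_{i-1}$, whose entropy exponents are at most $\rho_i$. We let each candidate abstain outside its own version of the region.

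At the cost of a change in the constants, assume that there are $2n$ observations. Apply Lemma 10 below to the first half. It gives a finite set $\mathcal N$, partitions $\Pi_{i,s}$, an event $\Omega$ and an element $f^\bullet\in\mathcal N$. From now on $(X_t,Y_t)$, $1\le t\le n$, denotes the second half.

Run $m-1$ copies of the procedure in Lemma 11 below. Copy $i$ uses $\rho=\rho_i$, the partitions $\Pi_{i,s}$, and

$$(u_f,v_f):=(\bar f_i,\bar f_{>i}),\qquad f\in\mathcal N .$$

This pair is a Lipschitz function of $(f_1,\dots,f_i)$, so the hypotheses of Lemma 11 hold on $\Omega$. Denote the output of copy $i$ at time $t$ by $\theta_t^i$, and put

$$h_t^m:=e_m,\qquad h_t^i:=\theta_t^ie_i+(1-\theta_t^i)h_t^{i+1}.$$

After observing $(X_t,Y_t)$, give copy $i$ the feedback $D_t^i:=\langle e_i-h_t^{i+1}(X_t),e_{Y_t}\rangle$. The estimator is

$$\tilde f:=\frac1n\sum_{t=1}^nh_t^1 .$$

Condition on a first half in $\Omega$, and take $f=f^\bullet$. Interpolate between $h_t^1$ and $\bar f$ by the probability vectors

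$$q_t^i:=\sum_{j<i}\bar f_je_j+\bar f_{>i-1}h_t^i,\qquad i=1,\dots,m .$$

With $z_t^i:=\bar f_i(1-\theta_t^i)-\bar f_{>i}\theta_t^i$, direct calculation gives

$$q_t^{i+1}-q_t^i=z_t^i\,(e_i-h_t^{i+1}).\tag{8}$$

Let $E_i:=n^{-1}\sum_t\mathbb E\,\mathcal E(q_t^i)$ and $E:=\max_iE_i\le1$. On probability vectors $q$ the loss is $1-q_Y$, which is affine. Hence $E_1=\mathbb E\,\mathcal E(\tilde f)$, while $E_m\le\mathcal E(f^\bullet)$ by Lemma 1(b). Since $q_t^i$ depends only on observations before time $t$, (8) and Lemma 11 give

$$E_i-E_{i+1}=\frac1n\sum_t\mathbb E[z_t^i(X_t)D_t^i]\le C\sum_{k=1}^m\sqrt{V_{ik}^{1-\rho_i}/n}+C\varepsilon_n^2,\tag{9}$$

where $V_{ik}:=n^{-1}\sum_t\mathbb E\int_{G_k}(z_t^i)^2\,dQ$.

The vector $h_t^{i+1}$ is supported on $\{i+1,\dots,m\}$. By (8), $|z_t^i|$ is therefore bounded by coordinate $i$ of $q_t^i+q_t^{i+1}$, and also by the sum of its coordinates $j>i$. Moreover $|z_t^i|\le1$. Lemma 7 and Jensen's inequality yield

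$$V_{ik}\le C\min\Big\{E^{1/\kappa_{ik}},\ \max_{j>i}E^{1/\kappa_{jk}}\Big\},$$

with the convention $E^0=1$. It follows that

$$V_{ik}^{1-\rho_i}\le CE^\beta\ \text{ for all }k,\qquad V_{ik}^{1-\rho_i}\le CE^\alpha\ \text{ for }k\ge i .$$

For $k<i$ we use the abstention, which gives $|z_t^i|\le\bar f_{>i-1}\le\sum_{j\ge i}(f_j^\bullet)_+$. Since $\|f^\bullet-f^o\|\le C\varepsilon_n$ and $a\le C$, Lemma 7 applied to $f^o$ yields

$$V_{ik}\le C\Big(\sum_{j\ge i}a^{1/\kappa_{jk}}+\varepsilon_n^2\Big),\qquad\sqrt{V_{ik}^{1-\rho_i}/n}\le C\Big(\sqrt{a^{\beta_0}/n}+\varepsilon_n^2\Big).$$

Sum (9) from an index attaining $E$ up to $m-1$. Then integrate over the first half, using Jensen's inequality and Lemma 10(b). The number $x:=\mathbb E[E\,\mathbb 1_\Omega]$ satisfies both

$$x\le a+C\varepsilon_n^2+C\sqrt{x^\beta/n}\qquad\text{and}\qquad x\le a+C\varepsilon_n^2+C\sqrt{a^{\beta_0}/n}+C\sqrt{x^\alpha/n}.$$

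For $0<\gamma<1$, subadditivity and Young's inequality give

$$C\sqrt{x^\gamma/n}\le C\sqrt{a^\gamma/n}+\tfrac12(x-a)_++C'r_n(\gamma).$$

As $a^\alpha\le Ca^{\beta_0}$, the number $x$ obeys the bounds (2) and (3). The complement of $\Omega$ contributes at most $C/n$ to the expected excess risk. ■

The first supporting lemma reduces the model to a finite set. Taking an empirical minimizer in each part of an empirical partition is an idea of Rakhlin, Sridharan, and Tsybakov (2017). In both lemmas, $S$ is the integer with $\varepsilon_n\le2^{-S}<2\varepsilon_n$.

**Lemma 10.** *Under Condition B, one can construct from $n$ observations a finite set $\mathcal N\subset\mathcal F$ and, for each $i<m$, successively finer partitions $\Pi_{i,0},\dots,\Pi_{i,S}$ of $\mathcal N$. There is an event $\Omega$ of probability at least $1-C/n$ with the following properties.*

*(a) On $\Omega$, $\log|\mathcal N|\le Cn\varepsilon_n^2$ and $\log|\Pi_{i,s}|\le C2^{2s\rho_i}$. Members $f,f'$ of the same part of $\Pi_{i,s}$ satisfy $\sum_{j\le i}\|f_j-f_j'\|\le C2^{-s}$.*

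*(b) Some $f^\bullet\in\mathcal N$ satisfies $\|f^\bullet-f^o\|\le C\varepsilon_n$ on $\Omega$, and $\mathbb E[\mathcal E(f^\bullet)\mathbb 1_\Omega]\le a+C\varepsilon_n^2$.*

The second lemma concerns predictors that may abstain, known as sleeping experts (Freund et al., 1997). Tosh and Hsu (2022) use them to learn on many subpopulations at once, and Sun et al. (2026) obtain fast rates in that problem for finite and VC classes. We need a localized bound under polynomial entropy. To get it, we combine the second-order updates of Cesa-Bianchi, Mansour, and Stoltz (2007) and Gaillard, Stoltz, and van Erven (2014) with chaining along a tree, as in Cesa-Bianchi et al. (2017).

**Lemma 11.** *Let $0<\rho\le\bar\rho$. For each $f$ in a finite set $\mathcal N$, let $u_f,v_f\ge0$ be functions with $u_f+v_f\le1$. Let $\Pi_0,\dots,\Pi_S$ be successively finer partitions of $\mathcal N$. Suppose that $\log|\mathcal N|\le Kn\varepsilon_n^2$, that $\log|\Pi_s|\le K2^{2s\rho}$, and that*

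$$\|u_f-u_{f'}\|+\|v_f-v_{f'}\|\le K2^{-s}$$

*within each part of $\Pi_s$. Let $D_t\in[-1,1]$ be any function of the first $t$ observations.*

*There is a procedure, not using $Q$ or $K$, that computes functions $\theta_t$ with values in $[0,1]$ from $(X_{t'},D_{t'})_{t'<t}$ and has the following property. For every $f\in\mathcal N$, with $z_t:=u_f(1-\theta_t)-v_f\theta_t$ and $V:=n^{-1}\sum_t\mathbb E\|z_t\|^2$,*

$$\frac1n\sum_{t=1}^n\mathbb E[z_t(X_t)D_t]\le C\Big(\sqrt{V^{1-\rho}/n}+\varepsilon_n^2\Big),$$

*where $C$ depends only on $K$ and $\rho$.*

**Proof.** Let $\Pi_{S+1}$ be the partition into singletons. Regard the parts of $\Pi_s$ as the nodes at level $s$ of a forest. Put

$$\eta_s:=\frac{2^{s(1+\rho)}}{4\sqrt n}\le\frac14\quad(s\le S),\qquad\eta_{S+1}:=\frac14,$$

and write $\eta_c=\eta_s$ for a node $c$ at level $s$.

Each node at a level $s\ge1$ has a weight $w_{c,t}$, initially uniform among its siblings. A singleton $\{f\}$ at level $S+1$ carries the pair $(u_f,v_f)$. Every other node carries the $w$-weighted average $(u_{c,t},v_{c,t})$ of the pairs of its children.

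Each node at a level $s\le S$ also has a weight $W_{c,t}$, with $W_{c,1}=2^{-s-1}/|\Pi_s|$. Summing over these nodes, and reading $0/0$ as $0$, define

$$\theta_t:=\frac{\sum_c\eta_cW_{c,t}\,u_{c,t}}{\sum_c\eta_cW_{c,t}\,(u_{c,t}+v_{c,t})}.$$

For every node put $\zeta_{c,t}:=[u_{c,t}(1-\theta_t)-v_{c,t}\theta_t](X_t)\,D_t\in[-1,1]$. With $c'$ the parent of $c$, update

$$W_{c,t+1}=W_{c,t}(1+\eta_c\zeta_{c,t}),\qquad w_{c,t+1}=w_{c,t}\big(1+\eta_c(\zeta_{c,t}-\zeta_{c',t})\big).$$

All weights stay positive. The choice of $\theta_t$ gives $\sum_c\eta_cW_{c,t}\zeta_{c,t}=0$, so the total of the $W$-weights stays at most one. The $w$-weights of siblings keep the sum one, because $\zeta_{c',t}$ is the weighted average over the children of $c'$.

In particular, the logarithms of the final weights are nonpositive. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, a node $c$ at level $s$ satisfies

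$$\sum_t\zeta_{c,t}\le\frac{\log(2^{s+1}|\Pi_s|)}{\eta_s}+\eta_s\sum_t\zeta_{c,t}^2\qquad(s\le S),\tag{10}$$

$$\sum_t(\zeta_{c,t}-\zeta_{c',t})\le\frac{\log|\Pi_s|}{\eta_s}+\eta_s\sum_t(\zeta_{c,t}-\zeta_{c',t})^2\qquad(s\ge1).\tag{11}$$

Let $c_s$ be the node at level $s$ containing $f$. Its pair is a convex combination of pairs from that part, with weights independent of $X_t$. Hence

$$\mathbb E\big(\zeta_{c_s,t}-z_t(X_t)D_t\big)^2\le K^24^{-s}.$$

Let $s_0\in\{0,\dots,S\}$ be the largest level with $2^{-s_0}\ge\sqrt V$. It exists because $V\le1$, and it satisfies $2^{-s_0}\le2(\sqrt V\vee\varepsilon_n)$. Also $\sum_t\mathbb E\zeta_{c_{s_0},t}^2\le Cn4^{-s_0}$.

Add (10) for $c_{s_0}$ to (11) for $c_{s_0+1},\dots,c_{S+1}$. The left sides sum to $\sum_tz_t(X_t)D_t$. In expectation, a level $s\le S$ contributes at most

$$C\big(2^{2s\rho}/\eta_s+n\eta_s4^{-s}\big)\le C\sqrt n\,2^{-s(1-\rho)},$$

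and level $S+1$ contributes at most $Cn\varepsilon_n^2$. Sum the geometric series and use $\varepsilon_n^{1-\rho}\le\sqrt n\,\varepsilon_n^2$. ■

## Appendix A.

**Proof of Lemma 1.** On $G_k$ the conditional excess risk is $\sum_j(1-p_j)(f_j)_+-(1-p_k)$. Write $1-p_j=(p_k-p_j)+(1-p_k)$ and use $\sum_j(f_j)_+-1=\sum_j(f_j)_-$. This gives (a).

For (b), the sequence $\bar f_{>i}$ is nonincreasing from $\bar f_{>0}=1$ to $\bar f_{>m}=0$, and its $i$th decrement is at most $(f_i)_+$. ■

**Proof of Lemma 7.** Split $G_k$ according to whether $p_k-p_j>z$. By (1) and Condition M, the integral is at most

$$\mathcal E(f)/z+M(C_0z)^{1/(\kappa_{jk}-1)}.$$

If $\kappa_{jk}=1$, take $z=1/(2C_0)$. Otherwise take $z=\mathcal E(f)^{1-1/\kappa_{jk}}$, or let $z\downarrow0$ if $\mathcal E(f)=0$. ■

**Proof of Lemma 9.** By Lemma 1(b), assume that the estimator $T$ takes values in the probability vectors. On cell $c$ we then have $\Delta_T\ge\lambda(1-T_{\sigma_c})$.

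Let $\sigma$ and $\tilde\sigma$ differ only at $c$, with $\sigma_c=i$ and $\tilde\sigma_c=j$. The Kullback–Leibler divergence between the two sample laws is

$$\frac{nw}N\,\lambda\log\Big(1+\frac{|\Lambda|\lambda}{1-\lambda}\Big)\le\frac{4nw\lambda^2}N\le\frac12 .$$

By Pinsker's inequality their total variation distance is at most $1/2$. Since $1-T_j\ge T_i$, for each $x$ in the cell

$$\mathbb E_\sigma[1-T_i(x)]+\mathbb E_{\tilde\sigma}[1-T_j(x)]\ge\tfrac12 .$$

Average over $\sigma$ and integrate over $I$. ■

**Proof of Lemma 10.** Let $\|\cdot\|_n$ be the empirical $L_2$-norm. For $|h|\le2M$, Bernstein's inequality gives

$$\big|\|h\|_n^2-\|h\|^2\big|\le C\big(\|h\|\sqrt{x/n}+x/n\big)$$

with probability at least $1-2e^{-x}$. This implies $|\|h\|_n-\|h\||\le C\sqrt{x/n}$.

Cover each $\mathcal F_j$, $j<m$, by at most $\exp(An\varepsilon_n^2)$ brackets of size $\varepsilon_n$, with endpoints bounded by $M$. For each such $j$, apply the last inequality to all differences of two endpoints, with $x=(2A+1)n\varepsilon_n^2$. These inequalities hold simultaneously on an event $\Omega$ of probability at least $1-8m\exp(-n\varepsilon_n^2)\ge1-C/n$. By the triangle inequality, on $\Omega$,

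$$\big|\|h-h'\|_n-\|h-h'\|\big|\le K\varepsilon_n\quad\text{for all }h,h'\in\mathcal F_j,\ j<m,$$

where $K$ depends only on $A$ and $M$.

For $j<m$ and $s\le S$, choose a maximal subset of $\mathcal F_j$ whose pairwise empirical distances exceed $(K+1)2^{-s}$. It is finite because $\mathcal F_j$ is bounded. On $\Omega$ it has at most one element in any $2^{-s}$-bracket, and hence at most $\exp(A2^{2s\rho_j})$ elements. Assign each member of $\mathcal F_j$ to an empirically nearest element.

Put $f$ and $f'$ in the same part of $\Pi_{i,s}$ if $f_j$ and $f_j'$ have the same assignments for all $j\le i$ and all levels up to $s$. Let $\mathcal N$ contain one minimizer of $R_n$ from each part of $\Pi_{m-1,S}$, and restrict the partitions to $\mathcal N$. The norm comparison gives the diameters in (a). Summing the logarithms of the cardinalities over components and levels gives the other bounds in (a).

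Let $f^\bullet$ be the element chosen from the part containing $f^o$. On $\Omega$, the diameter bound and the sum constraint give $\|f^\bullet-f^o\|\le C\varepsilon_n$. Since $R_n(f^\bullet)\le R_n(f^o)$,

$$\mathcal E(f^\bullet)\le a+|\nu_n(l_{f^\bullet}-l_{f^o})|/\sqrt n .$$

By (4), the expectation of the last term on $\Omega$ is at most $C\varepsilon_n^{1-\bar\rho}/\sqrt n=C\varepsilon_n^2$. ■
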